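# The Cost of Compiling Change Minimisation to First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Husson and Krivine's logic for protein interactions has a second-order operator $\downarrow$ that selects minimal transitions, and deduction rules meant to ensure that it compiles to first-order logic. We determine how large the compiled formula must be. Over a fixed signature, we give deducible formulas of size $s$, with a single $\downarrow$, for which every first-order equivalent has $2^{\Omega(s)}$ quantifiers, and every equivalent of quantifier rank $2^{o(s)}$ has size $2^{2^{\Omega(s)}}$. With nested $\downarrow$, any fixed number of quantifier blocks also forces doubly exponential size. No complexity-theoretic assumption is used. The first two bounds are matched, up to constants in the exponents, on transitions whose precondition contains only whole proteins and says nothing about absent ones. The published elimination theorem omits this hypothesis, and without it a deducible formula can fail to be first-order at all.

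## 1 Introduction

A report on a signalling mechanism says that certain sites become phosphorylated or bound. A model of the mechanism must also say that nothing else happens. Husson and Krivine [10] formalise the passage from report to model with a circumscription operator: $\downarrow\phi$ keeps the transitions that satisfy $\phi$ with a minimal set of changes. Their main theorem states that formulas typed by their deduction rules have first-order equivalents, with prefixes $\exists^*\forall^*$ and $\forall^*\exists^*$. Such formulas can then be handed to a first-order reasoner.

They give no size bound, and they list optimising this compilation as future work. We show how far the optimisation can go. For deducible formulas of size $s$ over a fixed signature, the worst-case size of a smallest equivalent is as follows.

| Target | Lower bound | Upper bound |
|---|---|---|
| Any first-order formula | $2^{\Omega(s)}$ | $2^{O(s)}$ |
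| Small quantifier rank | $2^{2^{\Omega(s)}}$ for rank $2^{o(s)}$ | $2^{2^{O(s)}}$ with rank $O(s)$ |
| A fixed number of quantifier blocks | $2^{2^{\Omega(s)}}$ | not studied here |

The lower bounds need proteins with two sites, one dynamic label and two static names. They hold on finite transitions in which only that label changes. The upper bounds assume the coherence condition of Section 3.

**Overview.** The first row is the main result. Ehrenfeucht–Fraïssé games cannot prove it, since the second row provides equivalents of linear rank. Encoding an NP-hard problem in the neighbourhood of the free variables leads to the usual kind of conditional bound.

We use instead a particular combination allowed by the deduction rules. Changes are confined to a ball around the free variables, but the precondition can be inspected anywhere. Minimisation therefore quantifies over a string of $2^h$ bits, which it can test against a mixture of doubly exponential size. The string is long enough to name exponentially many vertices of a graph stored in the mixture. Relative to that graph, a first-order formula of subexponential size is a small, shallow circuit, and such circuits cannot detect cliques.

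*Example.* A scaffold rooted at $x$ branches $h$ times and ends in $2^h$ proteins with two sites each. The mixture also contains template complexes of the same shape, in which some terminal sites are marked. Consider this observation:

> Either all terminal sites of the scaffold become phosphorylated, or each terminal protein has exactly one site phosphorylated, and the resulting pattern meets a marked site of every template.

It can be written with $O(h)$ symbols. Full phosphorylation is a minimal way to satisfy it exactly when the templates, read as clauses, are unsatisfiable. We show that saying this in first-order logic takes $2^{\Omega(h)}$ quantifiers.

**Structure of the paper.** Section 2 recalls the logic. Section 3 defines coherent transitions and shows why they are needed. Section 4 states the size bounds. Section 5 proves the main lower bound, and Section 6 proves the other two theorems.

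## 2 Preliminaries

Formulas use $\neg,\wedge,\vee,\exists,\forall$ and equality, with $\to$ as an abbreviation. The *size* of a formula is its number of symbols, a variable counting as one. Its *rank* is its quantifier nesting depth. We write $\langle\phi\rangle$ for its set of free variables.

**Transitions.** A signature has three parts:

- *precondition* symbols: the presence predicate $\mathsf P$, a binary $\mathsf{Link}$, and unary labels;
- *postcondition* symbols: a starred copy of each precondition symbol;
- *static* symbols: unary names, unary child functions, and $\mathit{parent}$.

A *transition* is a model of the theory $\mathcal T^n_{\rm supp}$ of [10], which says the following. The child functions arrange the nodes in a forest of height at most $n$, with parent function $\mathit{parent}$. A function fixes a node when the corresponding child or parent is missing. Both $\mathsf{Link}$ and $\mathsf{Link}^\star$ are symmetric and functional. Every node is in $\mathsf P$ or $\mathsf P^\star$.

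We call the trees *proteins*. The signature and $n$ are fixed, and implicit constants may depend on them. A formula $\phi$ is *pre* if it has no postcondition symbol, and $\phi^\star$ results from starring all its precondition symbols.

**Change minimisation.** For a precondition symbol $U$, let $\Delta U$ be the symmetric difference of $U$ and $U^\star$. We write $\mathfrak B\trianglelefteq\mathfrak A$ when:

- the static part of $\mathfrak B$ is a substructure of that of $\mathfrak A$;
- each precondition symbol has the same extension in both;
- $\Delta U^{\mathfrak B}\subseteq\Delta U^{\mathfrak A}$ for each $U$.

We abbreviate $\downarrow(\phi\wedge\mathcal T^n_{\rm supp})$ to $\downarrow\phi$. It holds in a transition $\mathfrak A$ under an assignment $\mu$ when $\phi$ does, and no strictly smaller transition containing $\mu(\langle\phi\rangle)$ satisfies $\phi$ under $\mu$.

**Deduction rules.** A judgement $\mathcal V;d\vdash\phi$ has a set of variables $\mathcal V$ and a radius $d\ge0$. In the guard rules, $\alpha$ is a binary atom, possibly an equality, containing a term in $y$ and a term in $x$.

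| Rule | Premises and provisos | Conclusion |
|---|---|---|
| Dynamic | $L$ a postcondition literal | $\langle L\rangle;0\vdash L$ |
| Static | $L$ any other literal | $\emptyset;0\vdash L$ |
| Weak | $\mathcal V;d\vdash\phi$, with $\mathcal V\subseteq\mathcal V'$ and $d\le d'$ | $\mathcal V';d'\vdash\phi$ |
| Bool | $\mathcal V;d\vdash\phi_1$ and $\mathcal V;d\vdash\phi_2$ | $\mathcal V;d\vdash\phi_1\wedge\phi_2$, likewise for $\vee$ |
| Circumscribe | $\mathcal V;d\vdash\phi$ | $\langle\phi\rangle;d\vdash{\downarrow}\phi$ |
| Invariant | $\{x\};0\vdash\phi^\star$, with $\phi$ pre | $\emptyset;0\vdash\phi\wedge\phi^\star$ |
| $\forall$-Guard | $\mathcal V;d\vdash\phi$ and $\mathcal V';d'\vdash\alpha$, with $y\ne x$ or $y\notin\mathcal V\cup\mathcal V'$ | $(\mathcal V\cup\{x\})\setminus\{y\};\,d+\lvert\{y\}\cap\mathcal V\rvert\vdash\forall y.\,\alpha\to\phi$ |
| $\exists$-Guard | $\mathcal V;d\vdash\phi$ and $\mathcal V';d'\vdash\alpha$, with $y\ne x$ | $(\mathcal V\cup\{x\})\setminus\{y\};\,d+1\vdash\exists y.\,\alpha\wedge\phi$ |

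A formula is *deducible* if some judgement for it is derivable. With the trivial guard $y=y$, any variable outside $\mathcal V$ can be universally quantified. We omit trivial guards from our formulas.

Let $\Sigma_0$ be the signature with child functions $f_0,f_1$, label $\mathsf{Phos}$, and names $\mathsf{Cl},\mathsf{Lit}$.

## 3 Coherent transitions

**Definition.** A transition is *coherent* if $\mathsf P$ is a union of proteins, and every node carrying a label or a link in the precondition is in $\mathsf P$.

Coherence passes from $\mathfrak A$ to every transition $\mathfrak B\trianglelefteq\mathfrak A$. It is a natural requirement, but the definitions printed in [10] do not impose it. Their Theorem 5.1 needs a hypothesis of this kind.

**Proposition 3.1.** *Over $\Sigma_0$ with $n\ge1$, some deducible formula has no first-order equivalent on the class of all finite transitions.*

*Proof.* For $\lambda\in\{\mathsf{Phos},\neg\mathsf{Phos}\}$, Invariant derives the following in context $\emptyset;0$:
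$$[\lambda](y):=(\neg\mathsf P(f_1y)\vee\lambda(y))\wedge(\neg\mathsf P^\star(f_1y)\vee\lambda^\star(y)).$$
Hence $\downarrow\phi$ is deducible, where
$$\phi(x):=\mathsf{Phos}^\star(x)\wedge\forall y\,\forall z.\ \mathit{parent}(y)\ne y\vee\neg\mathsf{Link}(f_0y,z)\vee[\neg\mathsf{Phos}](y)\vee[\mathsf{Phos}](z).$$

Take proteins with a root $r$ and two leaves $f_0r,f_1r$. Arrange them in rings by linking $f_0r$ to the next root, with $\mathsf{Link}^\star=\mathsf{Link}$. Let $\mathsf P^\star$ contain all nodes, and let $\mathsf P$ omit exactly the leaves $f_1r$. Let $\mathsf{Phos}$ be empty and $\mathsf{Phos}^\star$ be the set of roots. Assign a root to $x$.

A smaller transition contains $\mathsf P$ and is closed under $f_1$, so it has the same domain. It has the same $\mathsf P^\star$, since every node must be in $\mathsf P$ or $\mathsf P^\star$. Thus it differs only by having a smaller $\mathsf{Phos}^\star$.

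In these transitions, $[\lambda]$ is equivalent to $\lambda^\star$ on roots. So $\phi$ says that $\mathsf{Phos}^\star$ contains $x$ and is closed under passing to the next root. Therefore $\downarrow\phi$ holds exactly when there is one ring. By Hanf locality [11, Chapter 4], no first-order formula distinguishes one ring of length $2L$ from two rings of length $L$ for all $L$. ∎

Our lower bounds use only coherent transitions, so they hold with or without this correction.

## 4 Size of compiled formulas

In the first two theorems the signature is $\Sigma_0$, the height bound is any $n\ge1$, and *equivalent* means equivalent on finite coherent transitions. Both theorems remain true if the equivalent formula may use *built-in relations*: extra relation symbols whose interpretation depends, in any way, on the domain alone.

**Theorem 4.1.** *There are deducible formulas $\Phi_h(x)$ of size $O(h)$, with one occurrence of $\downarrow$ and no use of Invariant, with the following property. Let $h$ be a sufficiently large multiple of $5$, let $k=2^{h/5}$, and let $\psi$ be a first-order equivalent of $\Phi_h$. Then:*

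1. *$\psi$ has more than $k/100$ quantifiers;*
2. *$\psi$ has rank greater than $k/100$ or size greater than $2^k$;*
3. *if $\psi$ is written using nonrecursive first-order definitions of auxiliary predicates, its total size is still greater than $k/100$.*

The next theorem covers both normal forms of [10], and every other prefix class with a fixed number of blocks.

**Theorem 4.2.** *For every fixed $a\ge1$ there are deducible formulas $\Psi_h$ of size $O(h)$ such that every prenex first-order equivalent with at most $a$ quantifier blocks has $2^{\Omega(2^h)}$ quantifiers.*

The last theorem shows that the first two parts of Theorem 4.1 have the right order of growth.

**Theorem 4.3.** *Fix any signature and height bound. On coherent transitions, finite or infinite, every deducible formula of size $s$ is equivalent to a first-order formula of size $2^{O(s)}$. It is also equivalent there to one of rank $O(s)$ and size $2^{2^{O(s)}}$.*

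## 5 Proof of Theorem 4.1

Subsection 5.1 constructs $\Phi_h$ and shows that it expresses unsatisfiability of a clause set stored in the mixture. Subsection 5.2 proves the circuit bound we need. Subsection 5.3 combines the two.

### 5.1 Registers and clauses

A *complex of depth $h$* has a protein for each binary word $u$ of length at most $h$. This protein has a root $r_u$ and two leaves $f_0r_u,f_1r_u$, called its *sites*. For $|u|<h$, the site $f_br_u$ is linked to $r_{ub}$. The *top* is $r_\varepsilon$, and the *cells* are the proteins with $|u|=h$. A complex has fewer than $6\cdot2^h$ nodes.

Consider Boolean variables indexed by $u\in\{0,1\}^h$. A clause is a set of pairs $(u,b)$, each read as "variable $u$ has value $b$". Let $F$ be a list of clauses, some of which are declared *active*. The transition $\mathfrak A_F$ is the disjoint union of the following complexes of depth $h$:

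- a *register*, whose top is assigned to $x$;
- one complex per clause, in which $\mathsf{Lit}$ marks the sites $f_br_u$ with $(u,b)$ in the clause, and $\mathsf{Cl}$ marks the top if the clause is active.

All nodes are in $\mathsf P$ and $\mathsf P^\star$, and $\mathsf{Link}^\star=\mathsf{Link}$. The label $\mathsf{Phos}$ is empty, and $\mathsf{Phos}^\star$ consists of both sites of every register cell. This transition is coherent. The transitions below it are obtained exactly by shrinking $\mathsf{Phos}^\star$.

To quantify over the cells below $x$, put
$$\Box\chi(x):=\forall y.\ \mathit{parent}(y)=x\to\forall x'.\ \mathsf{Link}(y,x')\to(y=x\vee\chi(x')).$$
Define
$$\begin{aligned}
\mathit{Full}_h(x)&:=\Box^h\big(\mathsf{Phos}^\star(f_0x)\wedge\mathsf{Phos}^\star(f_1x)\big),\\
\mathit{Set}_h(x)&:=\Box^h\bigvee_{b=0,1}\big(\mathsf{Phos}^\star(f_bx)\wedge\neg\mathsf{Phos}^\star(f_{1-b}x)\big).
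\end{aligned}$$
When $\mathit{Set}_h$ holds, the register *holds* the valuation that maps $u$ to the index of its phosphorylated site.

To descend the register and a clause complex in step, put
$$\begin{aligned}
\mathit{Off}(x,y,z,z')&:=\bigwedge_{b=0,1}\big(y\ne f_bx\vee\neg\mathsf{Link}(f_bz,z')\big),\\
\theta_0(x,z)&:=\bigvee_{b=0,1}\big(\mathsf{Lit}(f_bz)\wedge\mathsf{Phos}^\star(f_bx)\big),\\
\theta_{i+1}(x,z)&:=\exists y.\ \mathit{parent}(y)=x\wedge\exists x'.\ \mathsf{Link}(y,x')\wedge y\ne x\wedge\forall z'.\big(\mathit{Off}(x,y,z,z')\vee\theta_i(x',z')\big).
\end{aligned}$$
Finally, let
$$\mathit{Sat}_h(x):=\forall z.\ \neg\mathsf{Cl}(z)\vee\theta_h(x,z),\qquad
\Phi_h(x):={\downarrow}\big(\mathit{Full}_h(x)\vee(\mathit{Set}_h(x)\wedge\mathit{Sat}_h(x))\big).$$

**Lemma 5.1.** *The formula $\Phi_h$ has size $O(h)$ and is deducible without Invariant. It holds in $\mathfrak A_F$ if and only if the active clauses of $F$ are unsatisfiable.*

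*Proof.* Each recursive step uses the preceding formula once, which gives the size bound.

If $\{x'\};d\vdash\chi(x')$, two applications of $\forall$-Guard give $\{x\};d+2\vdash\Box\chi(x)$. Next, $\{x\};0\vdash\theta_0$, because $z$ occurs only in static literals. Suppose $\{x'\};2i\vdash\theta_i(x',z')$. The formula $\mathit{Off}$ is derived by Static and Bool, and $z'$ is outside the context, so it can be quantified with a trivial guard. Two applications of $\exists$-Guard then give $\{x\};2i+2\vdash\theta_{i+1}$. Quantifying $z$ with a trivial guard, and applying Bool and Circumscribe, derives $\Phi_h$.

For the semantics, let $x$ and $z$ be the roots with address $u$, where $|u|=h-i-1$, in the register and in a clause complex. In $\theta_{i+1}$, choosing $y$ amounts to choosing a bit $b$. Then $x'$ is the register root with address $ub$, and $\mathit{Off}$ fails exactly when $z'$ is the clause root with address $ub$. By induction, $\theta_h$ holds of the two tops exactly when some site is phosphorylated in the register and marked $\mathsf{Lit}$ in the clause. So if the register holds a valuation, $\mathit{Sat}_h$ says that it satisfies all active clauses.

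The transition $\mathfrak A_F$ satisfies $\mathit{Full}_h$, and no strictly smaller one does. Every valuation is held by a strictly smaller transition. Hence $\mathfrak A_F$ is minimal exactly when no valuation satisfies the active clauses. ∎

### 5.2 Planted cliques

Let $k$ be a large power of two, and put
$$\ell=k^4,\qquad N=2^\ell,\qquad \beta=3k^3,\qquad p=2^{-\beta}=N^{-3/k}.$$
Graphs have vertex set $[k]\times[N]$, and edges may only join vertices with different first coordinates. For $J\subseteq I\subseteq[k]$ and $v\in[N]^I$, let $K_J(v)$ be the set of all edges between the vertices $(i,v_i)$ with $i\in J$.

Circuits have negation gates and unbounded fan-in AND and OR gates. Their inputs are constants and one variable per possible edge. Call a circuit *small* if it has depth at most $D=\lfloor k^{5/2}\rfloor$ and at most $N^{k/20}$ wires.

Let $G$ contain each possible edge independently with probability $p$, and let $w\in[N]^k$ be uniform and independent of $G$.

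**Lemma 5.2.** *For all sufficiently large $k$, every function $g$ computed by a small circuit satisfies*
$$\Pr\big[g(G)\ne g(G\cup K_{[k]}(w))\big]\le N^{-1/4}.$$

The argument is Rossman's [14]. His theorem fixes $k$ and the depth, whereas we need both to grow, so we give a proof.

A *$\sigma$-random restriction* $\rho=(Z,y)$ consists of a uniform assignment $y$ and an independent set $Z$ containing each variable independently with probability $\sigma$. It fixes the variables outside $Z$ according to $y$. Composing independent random restrictions multiplies their parameters. We use Håstad's switching lemma [9] in the form stated in [13, Section 4.4]:

> A DNF or CNF of width at most $t$, under a $\delta$-random restriction, has decision-tree depth at least $j$ with probability at most $(5\delta t)^j$.

*Proof of Lemma 5.2.* For a function $g$ on graphs, let $\operatorname{supp}(g)\subseteq[k]$ be the set of coordinates on which the map
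$$J\longmapsto g(G\cup K_J(w))$$
depends. This set is a function of $G$ and $w$. We first prove that, if $g$ has a small circuit and $I\subseteq[k]$ has size $r$ with $1\le r\le k/4$, then
$$\Pr[\operatorname{supp}(g)=I]\le2N^{-r/2}.\tag{1}$$

*Step 1: restricting the circuit.* Replace each edge variable $e$ by the conjunction of $\beta$ new variables $(e,1),\dots,(e,\beta)$, and call the resulting function $\hat g$. It has a circuit of depth at most $D+1$ with at most $N^k$ gates. A uniform assignment $y$ of the new variables defines a graph distributed as $G$, and we identify the two.

Put $t=2k\ell$, and apply $D+1$ successive restrictions with parameter $1/(10t)$. Suppose that, before round $i$, all gates of height less than $i$ have decision trees of depth at most $t$. Each gate of height $i$ is then a DNF or CNF of width at most $t$. After that round it has a decision tree of depth at most $t$, except with probability $2^{-t}$. The probability that any gate fails is therefore at most $N^k2^{-t}=N^{-k}$.

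Apply one more restriction, with parameter $2^{-k}/(5t)$. If no failure has occurred, the output now has decision-tree depth at least $j$ with probability at most $2^{-kj}$.

The composite restriction $\rho=(Z,y)$ has a parameter $\sigma$ with $\log_2(1/\sigma)=O(k^{5/2}\log k)\le k^3$. Thus
$$\sigma p\ge N^{-4/k}.\tag{2}$$

Call a vertex *live* if it lies on an edge $e$ such that $\hat g|_\rho$ depends on some variable $(e,i)$. A decision tree of depth $j\ge1$ leaves at most $4^j$ vertices live, and one of depth $0$ leaves none. Let $X$ count the tuples $v\in[N]^I$ whose vertices $(i,v_i)$ are all live. Since $r\le k/4$,
$$\mathbb E X\le N^rN^{-k}+\sum_{j\ge1}2^{-kj}4^{jr}\le2.\tag{3}$$

*Step 2: proof of (1).* For $v\in[N]^I$, let $g_v$ be $g$ with all edges outside $K_I(v)$ fixed according to $G$. Consider two events:

- $E_v$: every vertex $(i,v_i)$ lies on an edge on which $g_v$ depends;
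- $H_v$: for every $e\in K_I(v)$, we have $(e,1)\in Z$ and $y_{e,2}=\dots=y_{e,\beta}=1$.

They concern disjoint sets of variables, so they are independent. Also $\Pr[H_v]\ge(\sigma p)^{\binom r2}$.

On $H_v$, the function $g_v$ is obtained from $\hat g|_\rho$ by fixing, according to $y$, all remaining variables other than the $(e,1)$ with $e\in K_I(v)$. So on $E_v\cap H_v$, all vertices of $v$ are live. By (2) and (3),
$$\sum_v\Pr[E_v]\le2(\sigma p)^{-\binom r2}\le2N^{2r^2/k}\le2N^{r/2}.$$

Now suppose $\operatorname{supp}(g)=I$, and let $v=w|_I$. For each $i\in I$ there is $J\subseteq I$ such that $g$ differs on $G\cup K_J(v)$ and $G\cup K_{J\setminus\{i\}}(v)$. These graphs agree with $G$ outside $K_I(v)$, and differ from each other only on edges at $(i,v_i)$. Hence $E_v$ holds. As $v$ is uniform and independent of $G$,
$$\Pr[\operatorname{supp}(g)=I]\le N^{-r}\sum_v\Pr[E_v]\le2N^{-r/2}.$$

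*Step 3: following supports through the circuit.* Split each AND or OR gate into its successive partial conjunctions or disjunctions. Together with the negation gates, this gives a list of at most $N^{k/20}$ functions. Each has a small circuit, and each is a Boolean combination of at most two inputs or earlier members. Its support is contained in the union of their supports.

An input has support of size at most $2<k/8$. So if the output has support of size at least $k/8$, the first member with that property has support of size less than $k/4$. Applying (1) to the output and to each member gives
$$\Pr[\operatorname{supp}(g)\ne\emptyset]\le2^{k+1}\big(N^{-1/2}+N^{k/20}N^{-k/16}\big)\le N^{-1/4}$$
for large $k$. When the support is empty, $g(G)=g(G\cup K_{[k]}(w))$. ∎

### 5.3 Main theorem

**Theorem 4.1** (restated). *For large $k=2^{h/5}$, no first-order equivalent of $\Phi_h$ has (1) at most $k/100$ quantifiers, or (2) rank at most $k/100$ and size at most $2^k$, or (3) total size at most $k/100$ when written with nonrecursive definitions.*

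*Proof.* We have $2^h=k^5=k\ell$. Divide the register variables into $k$ blocks of $\ell$ bits, so that a valuation is a tuple in $[N]^k$. For each possible edge $\{(i,u),(j,v)\}$, take the clause
$$\text{“block }i\text{ differs from }u,\text{ or block }j\text{ differs from }v\text{”}.$$
Given a graph $G$, declare this clause active exactly when the edge is absent from $G$. Call the resulting transition $\mathfrak A_G$. By Lemma 5.1,
$$\mathfrak A_G\models\Phi_h\iff G\text{ has no }k\text{-clique}.\tag{4}$$

All these transitions have the same domain, of size at most $6k^7N^2\le N^3$. They differ only in $\mathsf{Cl}$ at the tops of the clause complexes. Under a fixed assignment, every atom is therefore a constant or a negated edge variable. Built-in atoms are constants.

Let $\psi$ satisfy one of the three size restrictions. We show that the function $G\mapsto[\mathfrak A_G\models\psi]$ has a small circuit. In each case, quantifiers are expanded into gates of fan-in at most $N^3$.

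*Case 1.* Put $\psi$ in prenex form with $Q\le k/100$ quantifiers. Terms never leave the protein of their variable. A protein carries at most one edge variable, and the protein of $x$ carries none. So under each assignment, the matrix depends on at most $Q$ edge variables and has a DNF with at most $2^Q$ terms. The circuit has depth at most $Q+3$ and at most $2^{O(k)}N^{3k/100}$ wires.

*Case 2.* By Spira's theorem [15], a Boolean formula of size $S$ has an equivalent of fan-in two and depth $O(\log S)$. Apply it to each maximal Boolean combination of atoms and quantified subformulas in $\psi$. Every branch now has at most $k/100$ quantifiers and $O(k^2)$ connectives. The circuit has depth $O(k^2)$ and at most $2^{O(k^2)}N^{3k/100}$ wires.

*Case 3.* Use one gate for each subformula and each assignment of its free variables. A defined atom reuses the gate of its definition. The circuit has depth at most $k$ and at most $kN^{3k/100}$ wires.

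Since $N=2^{k^4}$, all three circuits are small for large $k$. By Lemma 5.2, $\psi$ has the same value on the transitions for $G$ and $G\cup K_{[k]}(w)$ with probability at least $1-N^{-1/4}$.

The second graph always has a $k$-clique. The first has one with probability at most
$$N^kp^{\binom k2}=N^{(3-k)/2}\le1/N.$$
By (4), $\Phi_h$ has different values on the two transitions with probability at least $1-1/N$. So $\psi$ is not equivalent to $\Phi_h$. ∎

The proof also excludes approximate compilation for this distribution. If one of the two transitions is chosen by a fair coin, any such $\psi$ is wrong with probability at least $\frac12-N^{-1/4}$.

## 6 Proofs of Theorems 4.2 and 4.3

### 6.1 Nested minimisation

We use Håstad's depth hierarchy theorem [9] in the following form. For every $j\ge2$ there is $\epsilon>0$ such that, for large $N$, the complete alternating AND/OR tree of depth $j$ and fan-in $N$ requires at least $2^{N^\epsilon}$ gates in AND/OR circuits of depth $j-1$ over literals.

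*Proof of Theorem 4.2.* Fix a power of two $j\ge a+3$, and take a register of depth $h'=h+\log_2j$. Assign its top to $x$, and its roots at depth $\log_2j$ to $x_1,\dots,x_j$. The block of cells below $x_i$ can hold any of $N=2^{2^h}$ valuations. Define
$$\begin{aligned}
\mathit{Stage}_i&:=\bigwedge_{r\le i}\mathit{Set}_h(x_r)\wedge\bigwedge_{r>i}\mathit{Full}_h(x_r),\\
\psi_j&:=\mathit{Stage}_j\wedge\mathit{Sat}_{h'}(x),\\
\psi_{i-1}&:=\mathit{Stage}_{i-1}\wedge{\downarrow}(\mathit{Stage}_{i-1}\vee\psi_i).
\end{aligned}$$
The formula $\Psi_h:=\psi_0$ is deducible, and has size $O(h)$ because $j$ is fixed.

For each $\bar w\in[N]^j$, take an input bit $X_{\bar w}$ and the clause falsified only by $\bar w$. Make that clause active exactly when $X_{\bar w}=0$. The resulting transition $\mathfrak A$ has at most $N^{j+1}$ nodes for large $h$. Put
$$q_j(\bar w)=X_{\bar w},\qquad q_{i-1}(w_1,\dots,w_{i-1})=\neg\bigvee_{w_i\in[N]}q_i(w_1,\dots,w_i).$$

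We claim that a transition $\mathfrak B\trianglelefteq\mathfrak A$ satisfies $\psi_i$ exactly when it satisfies $\mathit{Stage}_i$ and its first $i$ blocks hold values that make $q_i$ true. For $i=j$ this follows from the meaning of $\mathit{Sat}$.

For the inductive step, let $\mathfrak B$ satisfy $\mathit{Stage}_{i-1}$. Distinct valuations of a block are incomparable, so no strictly smaller transition satisfies $\mathit{Stage}_{i-1}$. The strictly smaller transitions satisfying $\mathit{Stage}_i$ are exactly those that keep $w_1,\dots,w_{i-1}$ and choose some $w_i$. Minimality says that none of them satisfies $\psi_i$, which proves the claim.

Thus $\Psi_h$ computes $q_0$ on $\mathfrak A$. By De Morgan's laws, this is the alternating tree of depth $j$, up to negating inputs and output.

A prenex equivalent with $a$ blocks and $Q$ quantifiers gives, as in Case 1 above, a circuit over literals of depth at most $a+2\le j-1$ with at most $(2N^{j+1})^{Q+2}$ gates. Hence $(Q+2)\cdot O(\log N)\ge N^\epsilon$, and $Q=2^{\Omega(2^h)}$. ∎

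### 6.2 Rollback

The upper bounds rest on the locality of minimal changes, which is the idea behind preservation in [10]. In view of Proposition 3.1, we prove the version we need.

Two proteins are *adjacent* if a $\mathsf{Link}$ or $\mathsf{Link}^\star$ edge joins them. For a set of nodes $K$, let $\mathcal B(K,q)$ be the union of the proteins at distance at most $q$ from one that meets $K$.

**Definition.** Let $\mathfrak A$ be coherent and let $S$ be a nonempty union of proteins. The *rollback* $\mathfrak A|S$ has domain $S\cup\mathsf P$, and inherits its static part and precondition from $\mathfrak A$. Its postcondition is as follows.

- On $S$, unary facts and links between nodes of $S$ are those of the postcondition of $\mathfrak A$.
- Outside $S$, unary facts and links between nodes outside $S$ are copied from the precondition.
- A link with exactly one end in $S$ is kept exactly when it is in both $\mathsf{Link}$ and $\mathsf{Link}^\star$ in $\mathfrak A$.

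The new links at a node of $S$ are among its postcondition links in $\mathfrak A$. At any other node they are among its precondition links. They are therefore functional. Coherence ensures that the domain is a union of proteins and contains all precondition facts. So $\mathfrak A|S$ is a transition, and $\mathfrak A|S\trianglelefteq\mathfrak A$.

**Lemma 6.1.** *Let $\mathcal V;d\vdash\phi$, and let $q$ be at least the rank of $\phi$, ignoring $\downarrow$. Suppose $\mathfrak A$ is coherent, $S\supseteq\mathcal B(\mu(\mathcal V\cap\langle\phi\rangle),q)$, and $\mu(\langle\phi\rangle)$ lies in $\mathfrak A|S$. If $\mathfrak A,\mu\models\phi$, then $\mathfrak A|S,\mu\models\phi$.*

*Proof.* We use induction on the derivation. Static, Dynamic, Weak and Bool are immediate.

**Circumscribe.** By induction, $\mathfrak A|S$ satisfies the formula being minimised. Minimality gives $\mathfrak A|S=\mathfrak A$.

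**Guards with $y\ne x$.** The variable $x$ is free and belongs to the new context. If $\alpha$ holds in $\mathfrak A$ with $y=b$, then $b\in\mathcal B(\{\mu(x)\},1)$, so $\mathcal B(\{b\},q-1)\subseteq S$. Thus $\alpha$ also holds in $\mathfrak A|S$, and the induction hypothesis applies to the body with $y=b$. This settles $\exists$-Guard. For $\forall$-Guard, note also that if $\alpha$ holds in $\mathfrak A|S$, it holds in $\mathfrak A$, because $\mu(x)\in S$.

**$\forall$-Guard with $y=x$.** Here $y\notin\mathcal V\cup\mathcal V'$. A postcondition atom is derivable only with its variables in the context, so $\alpha$ is not one, and its truth value is unchanged. The induction hypothesis applies to every value of $y$ in the smaller domain.

**Invariant.** Consider the derivation of $\{x\};0\vdash\phi^\star$. The radius never decreases from a premise other than a guard to its conclusion, so $\exists$-Guard does not occur. Circumscribe does not occur either, since $\mathcal T^n_{\rm supp}$ mentions precondition symbols and $\phi^\star$ does not. For the same reason, the conclusion of any inner Invariant has only static symbols.

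Elsewhere in the derivation no variable leaves a context, since binding it would raise the radius. Hence these contexts are subsets of $\{x\}$, and $x$ is not bound after it enters one. It follows that $\phi^\star$ is built with $\wedge,\vee,\forall$ from:

- literals with only static symbols and equality;
- postcondition literals whose only variable is the free variable $x$;
- negated $\mathsf{Link}^\star$ atoms with an argument that is a term in the free variable $x$.

In particular, $\phi$ is universal and pre, so it remains true in $\mathfrak A|S$. If $x$ is not free, then $\phi^\star=\phi$ and we are done.

Otherwise, let $T$ be the protein containing $\mu(x)$. Compare the postcondition of $\mathfrak A|S$ with the postcondition of $\mathfrak A$ if $T\subseteq S$, and with the precondition of $\mathfrak A$ if not. In both cases it has the same unary facts on $T$, the same links inside $T$, no additional link at $T$, and no additional nodes. All three kinds of literal are preserved. Since $\mathfrak A$ satisfies both $\phi^\star$ and $\phi$, the rollback satisfies $\phi^\star$. ∎

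**Corollary 6.2.** *Let $\phi$ be deducible and of size at most $s$. If $\mathfrak A$ is coherent and $\mathfrak A,\mu\models{\downarrow}\phi$, then for every node $a$, all nodes involved in a change lie in $\mathcal B(\mu(\langle\phi\rangle)\cup\{a\},s+1)$.*

*Proof.* Take $S=\mathcal B(\mu(\langle\phi\rangle)\cup\{a\},s)$. Lemma 6.1 and minimality give $\mathfrak A=\mathfrak A|S$. Every change in $\mathfrak A|S$ has an end in $S$. ∎

### 6.3 Application of rollback to compilation

*Proof of Theorem 4.3.* We first translate to monadic second-order logic, with set quantifiers restricted to balls. We then remove those quantifiers in two ways.

*Codes.* Let $\mathfrak A$ be coherent. The *code* $\bar X$ of a transition $\mathfrak B\trianglelefteq\mathfrak A$ consists of the sets $X_U=\Delta U^{\mathfrak B}$ for unary $U$, the set $X_-$ of ends of removed links, and the set $X_+$ of ends of added links.

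The code determines $\mathfrak B$ inside $\mathfrak A$. The domain is $\mathsf P\cup X_{\mathsf P}$, each $U^\star$ is the symmetric difference of $U$ and $X_U$, and $(a,b)$ is a postcondition link exactly when $\mathfrak A$ satisfies
$$(\mathsf{Link}(a,b)\wedge a\notin X_-)\vee(\mathsf{Link}^\star(a,b)\wedge a\in X_+).$$
Because links are functional, $\trianglelefteq$ between such transitions is componentwise inclusion of codes.

Being a code is expressed by a fixed first-order formula $\mathit{Code}(\bar X)$. It says that the structure just described is a transition below $\mathfrak A$ whose code is $\bar X$.

*Addresses.* Put $R=(s+2)(2n+1)$. An *address* over a tuple of variables is one of those variables followed by at most $R$ steps. A step applies a function symbol, follows $\mathsf{Link}$, or follows $\mathsf{Link}^\star$. Each address denotes at most one node of $\mathfrak A$, and is defined by a formula of size and rank $O(s)$.

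Over at most $s+1$ variables there are at most $M=2^{O(s)}$ addresses. Let $\mathit{Near}(\bar x,y)$ be the set of nodes addressed from $\bar x,y$. It contains the ball of radius $s+1$ around these nodes in every $\mathfrak B\trianglelefteq\mathfrak A$, since every link of $\mathfrak B$ is a precondition or postcondition link of $\mathfrak A$.

*Translation.* For each subformula $\phi$ we define $\tau(\phi;\bar X)$, stating that the transition with code $\bar X$ satisfies $\phi$. Postcondition atoms are replaced as above, connectives are kept, and quantifiers are relativised to $\mathsf P\cup X_{\mathsf P}$. If $\phi$ has free variables $\bar x$, then $\tau({\downarrow}\phi;\bar X)$ is
$$\begin{aligned}
\tau(\phi;\bar X)\wedge\exists y.\ &\bar X\subseteq\mathit{Near}(\bar x,y)\ \wedge\\
&\neg\exists\bar Y\subseteq\mathit{Near}(\bar x,y).\ \big(\mathit{Code}(\bar Y)\wedge\bar Y\subsetneq\bar X\wedge\bar x\subseteq\mathsf P\cup Y_{\mathsf P}\wedge\tau(\phi;\bar Y)\big).
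\end{aligned}$$
For a minimal transition, Corollary 6.2 supplies $y$. Conversely, when $\bar X\subseteq\mathit{Near}(\bar x,y)$, the restricted quantifier covers all smaller codes. The translation is therefore correct.

At the top level, substitute the first-order definition of the code of $\mathfrak A$ itself. The result has size $2^{O(s)}$, and every branch has $O(s)$ first-order and set quantifiers.

*First elimination.* Each quantified set has at most $M$ elements. Replace $\exists Y\subseteq\mathit{Near}.\,\chi(Y)$ by
$$\chi(\emptyset)\ \vee\ \exists y_1\dots y_M\in\mathit{Near}.\ \chi(\{y_1,\dots,y_M\}).$$
This doubles the scope of each set quantifier, so each subformula is copied $2^{O(s)}$ times. Each membership atom is expanded once, to size $2^{O(s)}$. The total size is $2^{O(s)}$.

*Second elimination.* Instead replace each set quantifier by a disjunction over the at most $2^M$ sets of addresses. Membership becomes a disjunction of address formulas, with bound variables renamed to avoid capture. The size is $(2^M)^{O(s)}\cdot2^{O(s)}=2^{2^{O(s)}}$. Address formulas are inserted only at atoms, so the rank remains $O(s)$. ∎

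## 7 Related work

The logic and the locality of minimal changes come from [10]. We know of no published size bound for its compilation.

Using a fully saturated state whose minimality expresses unsatisfiability is a standard device, as in Eiter and Gottlob [6]. Cadoli, Eiter and Gottlob [4] simulate quantifier alternation by nested circumscription. Subsections 5.1 and 6.1 adapt these ideas to the deduction rules. Lutz and Manière [12] study the complexity of reasoning with circumscription in decidable fragments.

The closest size results are for other compilation tasks. The bounds for propositional circumscription in [3] are conditional. For ontology-mediated queries, Bienvenu et al. [2] use circuit complexity to prove exponential bounds for positive rewritings, and superpolynomial bounds for arbitrary first-order rewritings assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Claßen and Liu [5] give upper bounds for first-order progression, where the local-effect case also enumerates the affected facts.

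Unconditional bounds are known for translations into existential formulas on bounded-degree structures [8], and from the separated fragment into $\exists^*\forall^*$ [16]. Those results restrict the target, which Theorem 4.1(1) does not. Fagin et al. [7] study gaps between rank and number of quantifiers.

Size–depth trade-offs for small cliques go back to Beame [1]. Lemma 5.2 is a quantitative version of Rossman's argument [14], and we claim no new circuit technique. Our contribution is that one deducible minimisation of size $O(\log k)$ reaches the range of parameters in which these bounds apply, and that the resulting compilation bounds are tight.

## 8 Conclusion and future work

On coherent transitions over a fixed signature containing $\Sigma_0$, with $n\ge1$, removing change minimisation costs exactly one exponential in the worst case. The lower bound survives nonrecursive definitions and built-in relations. Keeping the rank linear costs exactly two exponentials, and the two-block normal forms cost at least two.

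Two questions remain. The first is the exact exponent: $\Phi_h$ can change $2^h$ proteins, while we prove that $\Omega(2^{h/5})$ quantifiers are necessary. The second concerns translations that use recursion, or that preserve only satisfiability by introducing freely interpreted predicates. Our bounds do not cover these, so they are the natural place to look for a compact compiler.
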